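# When Does RLHF Need exp(R) Samples? An Instance-wise Answer

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) maximizes a KL-regularized reward from pairwise comparisons. Its standard guarantees grow exponentially with the reward range $R$. We determine how much of this cost is unavoidable, up to polynomial factors, for every reward, reference policy and regularization strength $\beta$.

The answer is a *saturation modulus* $\mathrm{Sat}$, defined from the gaps between consecutive reward values. An online pairing rule followed by ordinary DPO has error $\mathrm{poly}(R,1/\beta)\cdot(DL/n+\mathrm{Sat}(L/n))$ after $n$ comparisons. Here $L$ is the log-size of the reward class and $D$ is a per-prompt dimension. The bound needs no burn-in and no knowledge of $\mathrm{Sat}$. Conversely, around every instance, every learner incurs error at least $\mathrm{Sat}(L/n)/50$.

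If the reference policy covers the optimal policy with coefficient $C$, the factor $e^R$ is replaced by $C^\beta$, and the worst-case rate changes from $1/n$ to $n^{-1/\beta}$ at $\beta=1$. The optimal regret exponent is then $\max\{1/2,\beta/(1+\beta)\}$, which settles a conjecture of Li and Yan. For linear rewards, the method runs in polynomial time from samples of the reference model.

## 1 Introduction

RLHF trains a language model to earn high reward while staying close to a reference model. The reward is observed only through comparisons. Under the Bradley–Terry model, a comparison between responses whose rewards differ by $g$ carries about $e^{-g}$ information about that difference. Guarantees for online RLHF therefore contain a factor exponential in the reward range $R$ (Xie et al., 2024; Cen et al., 2024).

Chen et al. (2025) attacked this factor by repeatedly improving the policy that supplies the second response. Their bound for SE-POPO is polynomial in $R$, with two qualifications. It concerns the unregularized reward, so $\beta$ must tend to zero. Also, the proof for their subroutine takes the number of rounds to be exponential in $R$ in order to absorb a lower-order term. Such a term remains in the recent bound of Zhang et al. (2026).

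For a fixed $\beta>0$, Li and Yan (2025) obtained regret $T^{(\beta+1)/(\beta+2)}$ with polynomial dependence on $R$ in multi-armed bandits. They conjectured that avoiding exponential dependence forces a rate slower than $\sqrt T$. Other related work is discussed in Appendix A.

The regularized objective raises a difficulty of its own. Maximizing reward only requires finding a best response, whereas the regularized optimum depends on the sizes of reward differences. Some of these may be exponentially expensive to measure. This leads to our question.

> **On which problems are exponentially many comparisons necessary, and can one algorithm avoid this cost on all the others?**

We answer it with the following results.

- **An instance-wise characterization.** Our algorithm, Ladder-DPO, pays for saturation only through an explicit modulus of the true reward (Theorem 3.8). This modulus is also a lower bound around every instance (Theorem 3.9). One dataset serves all values of $\beta$ and all reference policies.
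- **What replaces $e^R$.** If the optimal policy is at most $C$ times the reference policy, the worst-case saturation cost of accuracy $\epsilon$ is $C^\beta/\epsilon^{\max\{1,\beta\}}$ comparisons, up to polynomial factors. Without any such condition, $e^{\Omega(R)}$ comparisons can be necessary.
- **The optimal regret exponent.** With polynomial dependence on $R$, the best exponent of $T$ is $\max\{1/2,\beta/(1+\beta)\}$ (Theorem 3.11). The conjecture of Li and Yan is thus true for $\beta>1$ and false for $\beta\le1$.
- **Polynomial time.** For linear rewards and $\beta\le1$, sampling access to the reference model suffices. The running time is polynomial in $C$, while the number of labels scales with $C^\beta$ (Theorem 3.12).

## 2 RLHF Preliminaries

Prompts $x$ are drawn from a distribution $\rho$. Responses lie in a finite set $\mathcal Y$, on which the reference policy $\pi_{\rm ref}(\cdot|x)$ is positive. Write $\Delta_r(x,y,y')=r(x,y)-r(x,y')$ and $\sigma(t)=1/(1+e^{-t})$.

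**Assumption 2.1 (Bradley–Terry model).** The learner knows a class $\mathcal R$ and a number $R\ge1$ with $|\Delta_r|\le R$ for all $r\in\mathcal R$. For some $r^\star\in\mathcal R$, response $y$ is preferred to $y'$ with probability $\sigma(\Delta_{r^\star}(x,y,y'))$.

**Performance metric.** For $\beta>0$, the objective is
$$J(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot|x)}\Big[r^\star(x,y)-\beta\log\frac{\pi(y|x)}{\pi_{\rm ref}(y|x)}\Big].$$
Let $\pi_r\propto\pi_{\rm ref}\,e^{r/\beta}$. The maximizer of $J$ is $\pi^\star=\pi_{r^\star}$, and
$$\mathrm{SubOpt}(\pi):=J(\pi^\star)-J(\pi)=\beta\,\mathbb E_x\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi^\star(\cdot|x)\big).$$

**The DPO pipeline.** Given labeled pairs $(x_t,y_t^+,y_t^-)$, let $\ell(r)=-\sum_t\log\sigma(\Delta_r(x_t,y_t^+,y_t^-))$. Returning $\pi_{\hat r}$ for a minimizer $\hat r$ of $\ell$ is the same as running DPO (Rafailov et al., 2023) over $\{\pi_r:r\in\mathcal R\}$.

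**Online feedback.** In each of $n$ rounds, the learner sees a fresh prompt, chooses any pair of responses, and receives one label.

**Notation.** Let $\psi(t)=\min\{t^2,1\}$, so that $\psi(t_1+\dots+t_k)\le k\sum_i\psi(t_i)$. The Hellinger distance $h$ between the labels generated by logits $a$ and $b$ is given by
$$h^2(a,b)=\big(\sqrt{\sigma(a)}-\sqrt{\sigma(b)}\big)^2+\big(\sqrt{\sigma(-a)}-\sqrt{\sigma(-b)}\big)^2 .$$
The symbol $\lesssim$ hides absolute constants only. We omit the prompt when it is fixed, and take all maps to be measurable.

## 3 Ladder-based Exploration

### 3.1 The cause of exponential scaling

A large reward difference is cheap to measure if responses of intermediate quality exist, because it is then a sum of small differences. The obstacle is a long interval that contains no reward value. Even such an interval is harmless if the optimal policy would ignore everything below it at every plausible width. The following definitions make this precise.

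**Definition 3.1 (Holes and compression).** Fix a prompt and a reward $r$ with distinct values $v_1>\dots>v_k$. The intervals $(v_{i+1},v_i)$ are its *holes*. For $w\in[0,\infty]$, the *compression* $r^w$ shrinks every hole wider than $w$ to width $w$:
$$r^w(y)=v_1-\sum_{i<l}\min\{v_i-v_{i+1},\,w\}\qquad\text{when }r(y)=v_l.$$
For $w\ge1$, let $U_w$ be the set of responses above the highest hole of width at least $w$. If there is no such hole, let $U_w=\mathcal Y$. Define
$$M_r(w)=\pi_{r^w}(\mathcal Y\setminus U_w).$$

With much fewer than $e^w$ comparisons, $r$ cannot be distinguished from $r^w$. So $M_r(w)$ is the policy mass that might lie beyond a hole too wide to measure. The modulus distributes a limited amount of information over prompts in the least favorable way.

**Definition 3.2 (Saturation modulus).** For $u\ge0$, let
$$\mathrm{Sat}_r(u)=\sup\big\{\mathbb E[M_{r(x,\cdot)}(w)]\;:\;\mathbb E[e^{-w}]\le u\big\}.$$
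The supremum is over joint laws of $(x,w)$ with $x\sim\rho$ and $w\in[1,\infty]$. We write $M_x=M_{r^\star(x,\cdot)}$ and $\mathrm{Sat}=\mathrm{Sat}_{r^\star}$.

**Proposition 3.3.**

(a) If all holes of $r^\star$ have width at most $g$, then $\mathrm{Sat}(u)\le e^gu$.

(b) If $\pi^\star\le C\pi_{\rm ref}$, then $\mathrm{Sat}(u)\le(C^\beta u)^{1/\max\{1,\beta\}}$.

(c) Suppose there are two responses with reward gap $R$, and the better one has reference probability $1/C\le1/2$. Then $\pi^\star\le C\pi_{\rm ref}$, and
$$\mathrm{Sat}(u)\ge\tfrac14\min\{1,C^\beta u\}\quad\text{if }1\le\beta\log C\le R,$$
$$\mathrm{Sat}(u)\ge\tfrac14\min\{1,Cu^{1/\beta}\}\quad\text{if }1\le\log(1/u)\le R.$$

For example, consider questions with objectively correct answers, the motivating case of Chen et al. (2025). Let correct answers have reward $R$ and all others reward $0$. If $\beta=0.1$ and the reference model is correct with probability at least $10^{-10}$ on each prompt, then $\mathrm{Sat}(u)\le10u$ for every $R$.

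### 3.2 Algorithm Design

The algorithm uses an online *forecaster*. Before round $t$, it supplies predicted logits $\hat\Delta_t(x,y,y')$ that are antisymmetric in $(y,y')$. They need not come from a reward function.

The algorithm also uses a design that controls the error on many pairs through the error on a few.

**Definition 3.4 (Design size).** The class $\mathcal R$ has design size $D\ge1$ if the following holds. For every prompt, every nonempty set $Z$ of at most $|\mathcal Y|$ pairs, and every $b:Z\to\mathbb R$, some distribution $\mu$ on $Z$ satisfies
$$\psi(\Delta_r(z)-b(z))\le D\big(\mathbb E_{\mu}\,\psi(\Delta_r-b)+1/n\big)\qquad\text{for all }r\in\mathcal R,\ z\in Z.$$

**Lemma 3.5.** Each of the following is a valid design size:

(a) $|\mathcal Y|$;

(b) $3(d+1)$, if at each prompt the functions $r(x,\cdot)$ lie in a known space of dimension $d$;

(c) $O(1+d_E\log(2n))$, if at each prompt the class $\{\Delta_r\}$ has eluder dimension at most $d_E$ at scale $n^{-1/2}$.

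None of these conditions restricts how rewards depend on the prompt.

> **Algorithm 1: Ladder-DPO**
>
> For $t=1,\dots,n$, observe $x_t$, write $\hat\Delta=\hat\Delta_t(x_t,\cdot,\cdot)$, and do the following.
>
> 1. **Anchors.** Scan $\mathcal Y$. Make $y$ an anchor if $|\hat\Delta(y,a)|>1/2$ for every current anchor $a$. If the number of anchors exceeds $4R+1$, stop the scan and declare *overflow*.
> 2. **Rungs.** Order the anchors as $a_1,\dots,a_m$ with $\hat\Delta(a_j,a_{j+1})>1/2$. The pairs $(a_j,a_{j+1})$ are the rungs.
> 3. **Spokes.** Unless there is overflow, give each $y$ an anchor $a(y)$ with $|\hat\Delta(y,a(y))|\le1/2$, taking $a(a_j)=a_j$. The pairs $(y,a(y))$ are the spokes. Let $\mu$ be a design for the spokes with $b=\hat\Delta$.
> 4. **Query.** With probability $1/2$ each, query a uniform rung or a spoke drawn from $\mu$. If only one kind of pair exists, use that kind. Pass the label to the forecaster.
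>
> Run DPO on all $n$ labels and return $\pi_{\hat r}$.

The order in Step 2 exists even when the forecasts are not transitive. Insert each anchor just before the first one it is predicted to beat, or at the end if there is none.

The main step of the analysis is a deterministic statement about this query distribution.

**Lemma 3.6 (Ladder-to-reward reduction).** Fix a prompt and a forecast $\hat\Delta$, and let $q$ be the resulting query distribution. For $r,r'\in\mathcal R$, put
$$\mathcal E=\frac1n+\mathbb E_q\big[h^2(\Delta_r,\hat\Delta)+h^2(\Delta_{r'},\hat\Delta)\big],\qquad f(y)=\Delta_{r'}(y,a_1)-\Delta_r(y,a_1).$$
For every $\beta$ and $\pi_{\rm ref}$, there is a finite $w\ge1$ such that
$$\sum_y\big(\pi_r(y)+\pi_{r'}(y)\big)\psi(f(y))\;\lesssim\;(D+R^2)\mathcal E+R^2M_r(w)\min\{1,\mathcal Ee^w\}.$$

Only the holes of $r$ appear on the right, although the left side also weights errors by $\pi_{r'}$. The reason is that a saturated comparison still gives a lower bound on a gap. Any reward that fits the ladder must keep wide holes wide, which limits the mass its policy places below them. This is why the final DPO step needs no optimism, pessimism or coverage constraint.

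### 3.3 Implementation from Samples

A language model's responses cannot be enumerated. The *pooled* version of Algorithm 1 therefore draws $N$ responses from $\pi_{\rm ref}(\cdot|x)$ for each prompt and builds the ladder on those. At deployment, it draws a fresh pool and selects a member $y$ with probability proportional to $e^{\hat r(x,y)/\beta}$.

### 3.4 Theoretical Guarantees

**Assumption 3.7 (Estimation).** For some $L\ge1$:

(i) the forecaster's cumulative log loss is at most $\ell(r^\star)+L$;

(ii) $\hat r$ lies in a fixed set $\mathcal R_0\subseteq\mathcal R$ of size at most $e^L$, and $\ell(\hat r)\le\ell(r^\star)+L$.

For a finite class, the Bayesian mixture with a uniform prior and the exact DPO minimizer give $L=\max\{1,\log|\mathcal R|\}$. For an infinite class, the same methods on a sup-norm $1/n$-net $\mathcal R_0$ give $L=\log|\mathcal R_0|+2$.

**Theorem 3.8 (Upper bound).** Suppose Assumptions 2.1 and 3.7 hold and $\mathcal R$ has design size $D$. Let $u=(L+\log(2/\delta))/n$. With probability at least $1-\delta$, simultaneously for all $\beta>0$ and all $\pi_{\rm ref}$,
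$$\mathrm{SubOpt}(\pi_{\hat r})\lesssim R\zeta+\min\{\zeta/\beta,\sqrt\zeta\},\qquad\text{where }\ \zeta=(D+R^2)u+R^2\,\mathrm{Sat}(u).$$

The theorem holds for every $n\ge1$. Apart from $\mathrm{Sat}(u)$, all its terms are polynomial in $R$.

The next theorem shows that the modulus is necessary around every instance. To state it, append to each prompt an independent uniform tag in $[0,1]$, which $r^\star$ and $\pi_{\rm ref}$ ignore. This makes the prompt distribution divisible and leaves $\mathrm{Sat}$ unchanged.

**Theorem 3.9 (Lower bound around every instance).** Fix any $\beta$, $\rho$, $\pi_{\rm ref}$ and any reward $r^\star$ of range at most $R$. Suppose that at each prompt, some best response has reference probability at least $e^{-K}$. For all integers $L,n\ge1$, there is a class of at most $2^L+1$ rewards, containing $r^\star$, with the following properties.

(i) The class has range at most $R+\beta(2K+4)$ and design size at most $12$. Every member $r$ satisfies $\mathrm{Sat}_r(L/n)\le2\,\mathrm{Sat}(L/n)$.

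(ii) For every learner using $n$ comparisons, some member of the class, taken as the true reward, gives
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge\tfrac1{50}\,\mathrm{Sat}(L/n).$$

**Remark 3.10.** By (i), the alternatives are no more saturated than $r^\star$, up to a factor of two. On this class, the two theorems match up to polynomial factors and the parametric term $L/n$. With Proposition 3.3, they give four consequences.

1. *Coverage with $\beta\le1$.* If $\pi^\star\le C\pi_{\rm ref}$, accuracy $\epsilon$ needs only
$$O\Big((R+1/\beta)\,(D+R^2C^\beta)\,\frac{L+\log(2/\delta)}{\epsilon}\Big)$$
comparisons. In the worst case, $\Omega(C^\beta L/\epsilon)$ are necessary.
2. *Coverage with $\beta>1$.* The worst-case saturation error is $C(L/n)^{1/\beta}$, up to polynomial factors, until $n/L$ is exponential in $R$.
3. *No coverage.* Take $C=e^{R/\beta}$ and $\beta\le1$ in Proposition 3.3(c). With two responses and three candidate rewards of range at most $3R+4$, the error is at least $\min\{1,e^R/n\}/200$. So the exponential factor of Xie et al. (2024) cannot be removed unconditionally for their regularized objective.
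4. *No regularization.* As $\beta\to0$, we have $\mathrm{Sat}\to0$ by inequality (4) in Appendix H and dominated convergence. By Fatou's lemma, the limiting greedy policy has unregularized gap $O(\sqrt\zeta+R\zeta)$ with $\zeta=(D+R^2)u$. This covers the objective of Chen et al. (2025) with no burn-in.

We next charge the learner for both queried responses. Let $\pi_t^1,\pi_t^2$ be their conditional laws given the past and the prompt, and define
$$\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\big[\mathrm{SubOpt}(\pi_t^1)+\mathrm{SubOpt}(\pi_t^2)\big].$$
Every policy has suboptimality at most $B=R+\beta\log(1/\inf_{x,y}\pi_{\rm ref}(y|x))$.

**Theorem 3.11 (Regret).** Let $\gamma=\max\{1/2,\beta/(1+\beta)\}$, $C\ge2$ and $T\ge C^\beta$.

(a) Suppose $\pi^\star\le C\pi_{\rm ref}$ and the hypotheses of Theorem 3.8 hold. Running Ladder-DPO and then committing to its output achieves
$$\mathrm{Reg}(T)\le\mathrm{poly}(B,1/\beta,D,L,\log T)\cdot C^\beta(T/C^\beta)^\gamma,$$
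where the polynomial has absolute degree.

(b) There is a class of at most $T+1$ rewards on two responses, with $B=O(1+\beta\log(CT))$ and $\pi_r\le C\pi_{\rm ref}$ for every member, on which every learner has worst-case regret at least
$$c\,C^\beta(T/C^\beta)^\gamma-2.$$
Here $c>0$ is absolute. For $\beta\ge1$, a single prompt suffices.

The exponent $\gamma$ is smaller than Li and Yan's $(\beta+1)/(\beta+2)$ for every $\beta>0$. Appendix E checks that their assumptions imply ours.

**Theorem 3.12 (Polynomial time).** Let $r_\theta=\langle\theta,\phi(x,y)\rangle$ with $\phi\in\mathbb R^d$, $\|\phi\|\le1$ and $\|\theta\|\le R/2$. Suppose $\beta,\epsilon\le1$ and $\pi^\star\le C\pi_{\rm ref}$. With probability at least $1-\delta$, pooled Ladder-DPO returns an $\epsilon$-optimal policy using
$$n=\tilde O\big(dR\,(R+1/\beta)(d+R^2C^\beta)/\epsilon\big)$$
labels and pools of size $N=\tilde O(C/\epsilon)$. It uses $\mathrm{poly}(d,R,C,1/\beta,1/\epsilon,\log(1/\delta))$ arithmetic operations, feature evaluations and samples from $\pi_{\rm ref}$.

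## 4 Limitation & Conclusion

The exponential cost in RLHF comes from wide holes in the set of reward values that may have policy mass below them. The modulus $\mathrm{Sat}$ measures this cost on each instance, and one pairing rule attains it up to polynomial factors.

Several gaps remain.

- The upper and lower bounds on the saturation term differ by a factor of order $R^2(R+1/\beta)$. The hard class also has a range larger than that of $r^\star$ by $O(\beta(K+1))$.
- Our design size covers finite response sets, linear classes and bounded eluder dimension. It does not cover policy coverability alone.
- For a single prompt and $\beta<1$, our regret bounds leave the exponent between $\beta/(1+\beta)$ and $1/2$.
- We do not treat stochastic multi-turn environments, and we report no experiments.

## A Related Works

**Saturation without regularization.** Di et al. (2024), Chen et al. (2025) and Zhang et al. (2026) remove the exponential factor from the leading term of their bounds. Ben Yahmed et al. (2026) also study the effect of the logistic link for general reward classes. The principle of comparing responses of similar quality is central to Chen et al. These works concern unregularized reward, for which the modulus vanishes.

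**KL-regularized RLHF.** Fast rates and logarithmic regret are known when the reward range is treated as a constant (Zhao et al., 2024; Wu et al., 2025; Wang et al., 2026). Theorem 3.11(b) shows that logarithmic regret cannot have polynomial dependence on the range. Li and Yan (2025) is the closest work, and a $\beta$-th power of a reference-mismatch parameter already appears in their multi-armed upper bound. Shi et al. (2024), Feng et al. (2025) and Kim et al. (2026) design samplers for DPO. Foster et al. (2025) introduced the sampling model of Theorem 3.12 and a spanner algorithm whose main guarantees are for reward feedback.

**Borrowed techniques.** Reductions to online regression come from Foster and Rakhlin (2020) and, for duels, Saha and Krishnamurthy (2022). Per-context designs appear in Zhu et al. (2022). Lemma 3.5(b) is the volumetric spanner of Hazan and Karnin (2016), computed by the local search of Bhaskara et al. (2023). Anchors were used for noisy ranking by Falahatgar et al. (2017). Li et al. (2022) bound Bradley–Terry estimation error through the gaps along compared pairs. Moduli of continuity as measures of difficulty go back to Donoho and Liu (1991). Our pooled output rule is soft best-of-$N$ (Verdun et al., 2025).

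## B Supporting Lemmas

These lemmas are proved in Appendix H.

**Lemma B.1.** The distance $h(a,b)$ does not increase when $a,b$ are replaced by the endpoints of a subinterval. For every $t$ between $a$ and $b$, we have $\psi(a-b)\le54\,e^{|t|}h^2(a,b)$.

**Lemma B.2 (Likelihood bound; see Zhang, 2023).** Let $G_t$ be a logit function determined before round $t$. Let $\ell(G)$ be the cumulative log loss of these functions, and let $q_t$ be the query distribution. With probability at least $1-\delta$,
$$\sum_t\mathbb E_{x\sim\rho,\,z\sim q_t(\cdot|x)}\,h^2(G_t,\Delta_{r^\star})\le\ell(G)-\ell(r^\star)+2\log(1/\delta).$$

**Lemma B.3.** Fix a prompt. Suppose $f-(r'-r)$ is constant and $|f|\le2R$. With $S=\sum_y(\pi_r(y)+\pi_{r'}(y))\psi(f(y))$,
$$\beta\,\mathrm{KL}(\pi_{r'}\|\pi_r)\le4RS+\min\{S/\beta,\,2\sqrt S\}.$$

**Lemma B.4.**

(a) Let $A\subseteq\mathcal Y\setminus U_w$. If $\Delta_{r'}(y_0,y)\ge\Delta_{r^w}(y_0,y)$ for all $y_0\in U_w$ and $y\in A$, then $\pi_{r'}(A)\le M_r(w)$.

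(b) $M_r$ is nonincreasing.

(c) $\mathrm{Sat}$ is nondecreasing, and $\mathrm{Sat}(cu)\le c\,\mathrm{Sat}(u)$ for $c\ge1$.

(d) For any random $(x,w,v)$ with $x\sim\rho$, $1\le w<\infty$ and $v\ge0$, we have $\mathbb E[M_x(w)\min\{1,ve^w\}]\le\mathrm{Sat}(\mathbb Ev)$.

**Lemma B.5.** For $b\in[0,1]$, let $k_z(b)=\beta\,\mathrm{KL}(\mathrm{Ber}(b)\,\|\,\mathrm{Ber}(\sigma(z/\beta)))$.

(a) If $z'\le-|z|-4\beta$, then $k_z(b)+k_{z'}(b)\ge\frac12\sigma((z-1)/\beta)$.

(b) $k_z(b)\ge b-\sigma((z+1)/\beta)$.

## C Proof of Theorem 3.8

Apply Lemma B.2 to the forecasts with failure probability $\delta/2$. Apply it also to each member of $\mathcal R_0$ with failure probability $\delta e^{-L}/2$. By Assumption 3.7, with probability at least $1-\delta$,
$$\sum_t\mathbb E_{\rho,q_t}h^2(\hat\Delta_t,\Delta_{r^\star})\le L+2\log\frac2\delta,\qquad\sum_t\mathbb E_{\rho,q_t}h^2(\Delta_{\hat r},\Delta_{r^\star})\le3L+2\log\frac2\delta .$$
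This event does not involve $\beta$ or $\pi_{\rm ref}$. Fix data for which it holds.

Draw $t$ uniformly from $\{1,\dots,n\}$ and a fresh $x\sim\rho$. Apply Lemma 3.6 at $x$ with the forecast $\hat\Delta_t$, $r=r^\star$ and $r'=\hat r$. Let $S$ be its left side. The triangle inequality for $h$ and the two bounds above give $\mathbb E\,\mathcal E\lesssim u$. Lemma B.4(c,d) then gives
$$\mathbb E\,S\lesssim(D+R^2)\,\mathbb E\,\mathcal E+R^2\,\mathrm{Sat}(\mathbb E\,\mathcal E)\lesssim\zeta .$$
Lemma B.3 holds for each $(t,x)$, and its right side is concave and increasing in $S$. Jensen's inequality completes the proof. ∎

## D Proof of Theorem 3.9

Put $u=L/(2en)$. Choose a law of $(x,w)$ with $\mathbb E e^{-w}\le u$ and
$$\bar M:=\mathbb E M_x(w)\ge0.9\,\mathrm{Sat}(u)\ge\frac{0.9}{2e}\,\mathrm{Sat}(L/n).$$
The last step is Lemma B.4(c). Use the tag to realize both $w$ and an independent uniform block index in $\{1,\dots,L\}$.

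**Constructing the class.** Fix a tagged prompt and write $r=r^\star(x,\cdot)$. If $U_w=\mathcal Y$, put $r^-=r^+=r$. Otherwise put
$$r^-=r^{w-1},\qquad r^+=r^w-\beta(2K+4)\,\mathbb 1_{\mathcal Y\setminus U_w}.$$
For $s\in\{-,+\}^L$, let $r_s$ equal $r^{s_i}$ on block $i$. The class consists of $r^\star$ and all the $r_s$.

**Property (i).** The range bound is immediate. At most three reward vectors occur at any prompt, so Lemma 3.5(b) gives $D\le12$.

For the modulus, let $w'\ge1$ and suppose $U_w\ne\mathcal Y$. Then $M_{r^-}(w')$ equals $M_r(w')$ if $w'\le w-1$, and is zero otherwise. Also $M_{r^+}(w')=M_r(w')$ if $w'\le w$, and otherwise $M_{r^+}(w')\le M_r(w)$ by Lemma B.4(b). In all cases, $M_{r^\pm}(w')\le M_r(w')+M_r(w)$. Hence
$$\mathrm{Sat}_{r_s}(L/n)\le\mathrm{Sat}(L/n)+\bar M\le2\,\mathrm{Sat}(L/n).$$

**No policy is good for both signs.** Suppose $U_w\neq\mathcal Y$. Let $z_0,z^-,z^+$ be $\beta$ times the log-odds of $\mathcal Y\setminus U_w$ under $\pi_{r^w},\pi_{r^-},\pi_{r^+}$, respectively. Thus $M_r(w)=\sigma(z_0/\beta)$.

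Passing from $r^w$ to $r^-$ shrinks every difference between $U_w$ and its complement by at least $1$. So $z^-\ge z_0+1$. The best response in the hypothesis lies in $U_w$ and also maximizes $r^-$. It therefore has probability at least $e^{-K}$ under $\pi_{r^-}$, which gives $z^-\le\beta K$. It follows that
$$z^+=z_0-\beta(2K+4)\le-|z^-|-4\beta .$$
By data processing and Lemma B.5(a), every policy $\pi$ satisfies
$$\beta\,\mathrm{KL}(\pi\|\pi_{r^-})+\beta\,\mathrm{KL}(\pi\|\pi_{r^+})\ge\tfrac12M_r(w).\tag{1}$$
This also holds when $U_w=\mathcal Y$, since the right side is then zero.

**The signs are hard to distinguish.** If $\Delta_{r^-}$ and $\Delta_{r^+}$ differ on a pair, that pair straddles a resized hole. After orienting the pair, both differences are at least $w-1$. The two label probabilities then differ by at most $e^{1-w}$.

Let $s,s'$ differ only in block $i$. Couple the two runs until their labels first disagree. The total variation distance between their transcripts is at most $n\,\mathbb E[e^{1-w}]/L\le1/2$.

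**Finishing up.** By (1), the contributions of block $i$ to the two suboptimalities sum to at least $\bar M/(2L)$ for every output. Their expectations under $s$ and $s'$ therefore sum to at least $\bar M/(4L)$. Averaging over $s$ and summing over blocks gives expected suboptimality at least
$$\bar M/8\ge\mathrm{Sat}(L/n)/50.\qquad∎$$

## E Proof of Theorem 3.11

**Upper bound.** Let $\alpha=1/\max\{1,\beta\}$, so that $\gamma=1/(1+\alpha)$. Run Algorithm 1 for $n=\lceil C^\beta(T/C^\beta)^\gamma\rceil\le T$ rounds. Afterwards, draw both responses from $\pi_{\hat r}$.

Use Theorem 3.8 with $\delta=1/T$, Proposition 3.3(b), and $1/n\le(C^\beta/n)^\alpha$. They give
$$\mathrm{Reg}(T)\le2B(n+1)+\mathrm{poly}(R,1/\beta,D,L,\log T)\cdot T(C^\beta/n)^\alpha .$$
Since $1-\alpha\gamma=\gamma$, we have $T(C^\beta/n)^\alpha\le C^\beta(T/C^\beta)^\gamma$. This proves (a).

**Lower bound.** Take $m$ equally likely prompts and two responses $y_1,y_2$, with $\pi_{\rm ref}(y_1)=1/C$. Every policy is then at most $C\pi_{\rm ref}$. Let $v=\beta\log(C-1)$. If $r(y_1)-r(y_2)=v-z$, then $\pi_r(y_2)=\sigma(z/\beta)$.

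For a parameter $w\ge0$, set
$$z^-=v-w+1,\qquad z^+=-|z^-|-1-\beta(4+\log T),$$
$$M=\sigma((v-w)/\beta)\ge\tfrac14\min\{1,Ce^{-w/\beta}\}.$$
The reward $r_0$ uses $z^+$ at every prompt. For $1\le j\le m$, the reward $r_j$ uses $z^-$ at prompt $j$ and $z^+$ elsewhere. Let $\mathrm{Reg}_j$ be the regret under $r_j$. Let $\mathrm{TV}_j$ be the total variation distance between the transcripts under $r_0$ and $r_j$.

Lemma B.5(b) gives $k_{z^+}(b)\ge b-1/T$. So under $r_0$, response $y_2$ is queried at most $\mathrm{Reg}_0+2$ times in expectation. Labels under $r_0$ and $r_j$ differ in law only when $y_2$ is queried at prompt $j$, and then by at most $e^{1-w}$. Coupling gives
$$\sum_j\mathrm{TV}_j\le e^{1-w}(\mathrm{Reg}_0+2).$$
Applying Lemma B.5(a) at prompt $j$ in each round gives
$$\mathrm{Reg}_0+\mathrm{Reg}_j\ge(1-\mathrm{TV}_j)\,\frac{TM}{2m}.$$
Either every $\mathrm{TV}_j$ exceeds $1/2$ or some $\mathrm{TV}_j$ does not. Therefore
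$$\max_{0\le j\le m}\mathrm{Reg}_j\ge\min\Big\{\frac{me^{w-1}}2-2,\ \frac{TM}{8m}\Big\}.$$

Taking $w=\beta\log C$ and $m=\lceil\sqrt{T/C^\beta}\rceil$ gives a bound of order $\sqrt{C^\beta T}$. Taking $m=1$ and $e^w=(CT)^{\beta/(1+\beta)}\le T$ gives $TM\ge e^w/4$, and hence a bound of order $(CT)^{\beta/(1+\beta)}$. These are the claimed rates for $\beta\le1$ and $\beta\ge1$, respectively. In both cases $w\le\beta\log(CT)$, so the range and $B$ are $O(1+\beta\log(CT))$. ∎

**The setting of Li and Yan.** They have $A$ arms and assume $\pi_{\rm ref}(y')\le\kappa\,\pi_{\rm ref}(y)$ whenever $r^\star(y)-r^\star(y')\ge\log\tau$. The arms within $\log\tau$ of the best then have reference mass at least $1/(1+A\kappa)$. So we may take $C=\tau^{1/\beta}(1+A\kappa)$, $D=A$ and $L=O(A\log(2RT))$.

Discarding arms of reference mass below $1/(2CAT)$ lowers the optimal value by at most $\beta/T$ and at most doubles $C$. After this, $B\le R+\beta\log(2CAT)$. Part (a) is therefore polynomial in their parameters and $1/\beta$.

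## F Proof of Theorem 3.12

**Reduction to pools.** Regard $(x,y_1,\dots,y_N)$ as the prompt and $\{1,\dots,N\}$ as the response set, with a uniform reference policy. Put
$$Z=\frac1N\sum_{i=1}^N\frac{\pi^\star(y_i|x)}{\pi_{\rm ref}(y_i|x)}.$$
Given $x$, the summands are independent, have mean $1$, and lie in $[e^{-R/\beta},C]$. Hence $\mathrm{Var}\,Z\le C/N$, and Chernoff's bound gives $\Pr(Z<1/2)\le\xi:=e^{-N/(8C)}$.

When $Z\ge1/2$, the pooled optimal policy has coverage at most $2C$. By inequality (4) below, the pooled modulus is at most $\xi+2C^\beta u$.

The pooled optimal value is $J(\pi^\star)+\beta\,\mathbb E\log Z$. Since $\log Z\ge(Z-1)-(Z-1)^2$ for $Z\ge1/2$, and $\log Z\ge-R/\beta$ always,
$$\beta\,\mathbb E\log Z\ge-\beta C/N-R\xi .$$
The deployed policy has the same expected reward as the pooled one. By data processing, its KL penalty is no larger. Theorem 3.8 thus gives
$$\mathrm{SubOpt}\lesssim(R+1/\beta)\big[(d+R^2C^\beta)u+R^2\xi\big]+C/N.\tag{2}$$

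**Estimation and running time.** We use the AIOLI forecaster of Jézéquel et al. (2020). For arbitrary features of norm at most $X$ and comparators of norm at most $\Theta$, its logistic regret is $O(d(1+\Theta X)\log(2+n\Theta X))$. Each prediction takes polynomial time.

Apply it to $\phi(x,y_i)-\phi(x,y_j)$ for $i<j$, and extend the predictions by antisymmetry. Rounds with $i=j$ have zero excess loss and are not passed to it. This gives Assumption 3.7(i) with $L=\tilde O(dR)$.

The DPO loss is convex and $2n$-Lipschitz in $\theta$. Minimize it over the ball to additive accuracy $1$. Then round each coordinate toward zero on a grid of spacing $1/(2n\sqrt d)$. This gives Assumption 3.7(ii) with $L=O(d\log(2nRd))$.

Each round needs $O(NR)$ forecasts and one design, which Appendix H computes in polynomial time. Substituting the stated $n$ and $N$ into (2) completes the proof. ∎

## G Proof of Lemma 3.6

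The left side is at most $2$. We may therefore assume $(D+R^2)\mathcal E\le c_0$ for a sufficiently small absolute constant $c_0$.

Let $g_j$ and $g_j'$ be the values of $\Delta_r$ and $\Delta_{r'}$ on rung $j$, and let $h_j=h(g_j,g_j')$.

**Step 1: both rewards follow the ladder.** There are at most $5R$ rungs, so each has probability at least $1/(10R)$ under $q$. By the triangle inequality,
$$\sum_jh_j^2\le20R\,\mathcal E .$$

Suppose $g_j\le1/4$. The forecast on that rung exceeds $1/2$, so Lemma B.1 with $t=1/4$ gives $R\mathcal E\gtrsim1$. This contradicts the choice of $c_0$. Hence every $g_j$ exceeds $1/4$, and likewise every $g_j'$. Since $\sum_jg_j\le R$, there is no overflow.

Forecasts on spokes have magnitude at most $1/2$. Lemma B.1 and Definition 3.4 show that, on every spoke,
$$\psi(\Delta_r-\hat\Delta)+\psi(\Delta_{r'}-\hat\Delta)\lesssim D\mathcal E .$$
For small $c_0$, every spoke therefore satisfies
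$$|\Delta_r|\le\tfrac34,\qquad|\Delta_{r'}|\le\tfrac34,\qquad\psi(\Delta_{r'}-\Delta_r)\lesssim D\mathcal E.\tag{3}$$

**Step 2: the rungs agree up to a resolution limit.** Define $W$ by $e^{-W}=c_1R^2\mathcal E$ with $c_1=21600$. For small $c_0$, we have $W\ge6$. Let $\bar g_j=\min\{g_j,W\}$ and $\bar g_j'=\min\{g_j',W\}$.

Lemma B.1 gives $\psi(\bar g_j-\bar g_j')\le54e^Wh_j^2$. By Cauchy–Schwarz,
$$\sum_j\min\{|\bar g_j-\bar g_j'|,1\}\le\sqrt{5R\cdot54e^W\cdot20R\mathcal E}=\tfrac12 .$$
Thus $\sum_j|\bar g_j-\bar g_j'|\le1/2$.

**Step 3: the mass below a long rung.** Let $i(y)$ be the index of $a(y)$, and let $Y_j=\{y:i(y)>j\}$. For each rung with $\bar g_j\ge6$, put $w_j=\bar g_j-5\ge1$. We claim that
$$\pi_r(Y_j)\le M_r(w_j)\qquad\text{and}\qquad\pi_{r'}(Y_j)\le M_r(w_j).$$

Write $w=w_j$. By (3), whenever $g_k>3/2$, the set $Y_k$ is separated from its complement by a hole of $r$. This hole has width at least $g_k-3/2$ and lies between $r(a_{k+1})$ and $r(a_k)$.

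Two facts follow. First, $Y_j\cap U_w=\emptyset$. Second, for every $k$,
$$\Delta_{r^w}(a_k,a_{k+1})\le\min\{g_k,\,w+3/2\}\le\bar g_k .$$
For $k=j$, the middle expression is at most $\bar g_j-7/2$.

Take $y_0\in U_w$ and $y\in Y_j$. Let the sums below run over $i(y_0)\le k<i(y)$, a range that includes $j$. Compression does not enlarge differences, so (3) gives
$$\Delta_{r^w}(y_0,y)\le\tfrac32+\sum_k\bar g_k-\tfrac72=\sum_k\bar g_k-2 .$$
By (3) and Step 2,
$$\Delta_{r'}(y_0,y)\ge\sum_k\bar g_k'-\tfrac32\ge\sum_k\bar g_k-2 .$$
The same lower bound holds for $r$. Lemma B.4(a) proves the claim.

**Step 4: summing the errors.** Let $\Psi$ be the largest value of $M_r(w_j)\min\{1,\mathcal Ee^{w_j}\}$ over the rungs of Step 3, or zero if there are none. Let $k$ be the first rung with $g_k>W$. If there is no such rung, put $k=m$, so that $Y_k=\emptyset$.

On $Y_k$, use $\psi(f)\le1$. If $Y_k$ is nonempty, then $w_k=W-5$ and $\mathcal Ee^{w_k}=e^{-5}/(c_1R^2)$. By Step 3, both policies give $Y_k$ mass at most $M_r(w_k)\lesssim R^2\Psi$.

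Outside $Y_k$, use the identity
$$f(y)=(\Delta_{r'}-\Delta_r)(y,a(y))-\sum_{j<i(y)}(g_j'-g_j).$$
With (3), it gives
$$\psi(f(y))\lesssim D\mathcal E+R\sum_{j<k}\mathbb 1\{y\in Y_j\}\,\psi(g_j'-g_j).$$

By Lemma B.1, $\psi(g_j'-g_j)\le\min\{1,54e^{g_j}h_j^2\}$. If $g_j<6$, this is $\lesssim h_j^2$. If $6\le g_j\le W$, then $g_j=w_j+5$, and it is
$$\lesssim(1+h_j^2/\mathcal E)\min\{1,\mathcal Ee^{w_j}\}.$$
Use Step 3 for the mass of $Y_j$ in the second case. The left side of the lemma is then
$$\lesssim R^2\Psi+D\mathcal E+R\sum_j\big[h_j^2+(1+h_j^2/\mathcal E)\Psi\big]\lesssim(D+R^2)\mathcal E+R^2\Psi .$$
Take $w$ to be a maximizer defining $\Psi$, or $w=1$ if there is none. ∎

## H Proof of Auxiliary Results

### H.1 Proof of Proposition 3.3

For (a), $M_x(w)\le\mathbb 1\{w\le g\}\le e^{g-w}$.

For (b), fix a prompt and write $r=r^\star(x,\cdot)$. Its coverage is
$$C_x=\frac{e^{\max r/\beta}}{\mathbb E_{\pi_{\rm ref}}e^{r/\beta}},$$
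which is at most the inverse reference probability of a best response. We have $r^w\ge r$ everywhere and $r^w\le\max r-w$ outside $U_w$. Hence
$$M_x(w)\le\min\{1,\,C_xe^{-w/\beta}\}.\tag{4}$$
For $\beta\le1$, this gives $M_x(w)\le M_x(w)^\beta\le C^\beta e^{-w}$. For $\beta\ge1$, Jensen's inequality gives $\mathbb Ee^{-w/\beta}\le u^{1/\beta}$.

For (c), both reference probabilities are at least $1/C$, which gives the coverage. For $1\le w\le R$,
$$M_x(w)=\sigma(\log(C-1)-w/\beta)\ge\tfrac14\min\{1,Ce^{-w/\beta}\}.$$
Apply Lemma B.4(d) with $v=u$ and $w=\beta\log C$ or $w=\log(1/u)$. ∎

### H.2 Proof of Lemma 3.5

Write $e_r=\Delta_r-b$. For (a), take $\mu$ uniform.

For (b), write $e_r(z)=\langle(\theta_r,1),v_z\rangle$ with known vectors $v_z\in\mathbb R^{d+1}$. Work in their span, of dimension $k$. The case $k=0$ is trivial.

Keep a multiset $\mathcal S$ of $3k$ pairs for which $\Sigma=\sum_{s\in\mathcal S}v_sv_s^\top$ is invertible. The numbers $v_s^\top\Sigma^{-1}v_s$ sum to $k$, so one of them is at most $1/3$. If some $z$ has $v_z^\top\Sigma^{-1}v_z>1$, replace that $s$ by $z$. This multiplies $\det\Sigma$ by at least $(2/3)\cdot2$.

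When no swap remains, Cauchy–Schwarz gives $e_r(z)^2\le\sum_{\mathcal S}e_r(s)^2$. Hence $\psi(e_r(z))\le\sum_{\mathcal S}\psi(e_r(s))$, and the uniform distribution on $\mathcal S$ works.

To bound the number of swaps, choose a basis greedily, each time taking the vector farthest from the current span. Call these distances $t_1,\dots,t_k$, and start from three copies of this basis. Initially $\det\Sigma=\prod_i3t_i^2$. In the Gram–Schmidt coordinates, every $v_z$ has $i$-th entry at most $t_i$ in magnitude. Hadamard's inequality gives $\det\Sigma\le\prod_i3kt_i^2$ throughout. So there are $O(k\log k)$ swaps.

For (c), recall the definition of Russo and Van Roy (2013). A sequence $z_1,z_2,\dots$ is $\alpha$-independent if each $z_i$ admits some $g=\Delta_r-\Delta_{r'}$ with $|g(z_i)|>\alpha$ and $\sum_{j<i}g(z_j)^2\le\alpha^2$. For $\alpha\ge n^{-1/2}$, its length is at most $d_E$.

For each dyadic $\alpha\in[n^{-1/2},1]$, take a maximal such sequence in $Z$. Let $\mathcal S$ be their concatenation. Every $g$ of the above form satisfies
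$$\max_Z\psi(g)\le4\sum_{\mathcal S}\psi(g)+4/n .$$
This is trivial if the sum is at least $1$. Otherwise, apply maximality at the smallest dyadic $\alpha$ with $\alpha^2\ge\max\{\sum_{\mathcal S}g^2,1/n\}$.

Let $r_0$ minimize $\sum_{\mathcal S}\psi(e_r)$ up to $1/n$, and let $z_0$ maximize $|e_{r_0}|$ over $Z$. For any $r$, the function $g=e_r-e_{r_0}$ satisfies
$$\sum_{\mathcal S}\psi(g)\le4\sum_{\mathcal S}\psi(e_r)+2/n,\qquad|e_r(z)|\le|g(z)|+|g(z_0)|+|e_r(z_0)|.$$
Thus $\psi(e_r(z))\lesssim\sum_{\mathcal S}\psi(e_r)+\psi(e_r(z_0))+1/n$. Take $\mu$ uniform on $\mathcal S$ with $z_0$ appended. ∎

### H.3 Proof of Lemma B.1

Let $A(s)=\arcsin\sqrt{\sigma(s)}$. Then
$$h(a,b)=2\sin\big(|A(a)-A(b)|/2\big)\ge0.9\,|A(a)-A(b)|,\qquad A'(s)=\frac1{4\cosh(s/2)}\ge\frac{e^{-|s|/2}}4 .$$
The first identity gives monotonicity. Integrate $A'$ over a subinterval of length $\min\{|a-b|,1\}$ containing $t$. On it, $|s|\le|t|+1$. The bound follows because $16e/0.81<54$. ∎

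### H.4 Proof of Lemma B.2

Let $X_t$ be the excess log loss of $G_t$ in round $t$, and let $H_t=\mathbb E_{\rho,q_t}h^2(G_t,\Delta_{r^\star})$. Given the past,
$$\mathbb E\,e^{-X_t/2}=1-H_t/2\le e^{-H_t/2}.$$
So $\exp(\sum_t(H_t-X_t)/2)$ has mean at most $1$. Apply Markov's inequality. ∎

### H.5 Proof of Lemma B.3

Write $P=\pi_r$ and $Q=\pi_{r'}$. Since $\beta\log(Q/P)-f$ is constant,
$$I:=\beta\,\mathrm{KL}(Q\|P)+\beta\,\mathrm{KL}(P\|Q)=\sum_y(Q-P)f .$$
Let $V=\sum_y(Q-P)^2/(P+Q)$. Then $V\le2$. Also $V\le I/(2\beta)$, because $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$.

Split the sum according to whether $|f|>1$, and apply Cauchy–Schwarz where $|f|\le1$. This gives $I\le2RS+\sqrt{SV}$. The two bounds on $V$ yield $I\le2RS+\sqrt{2S}$ and $I\le2RS+I/2+S/(4\beta)$, which imply the claim. ∎

### H.6 Proof of Lemma B.4

For (a), the hypothesis says that $\pi_{r'}(y)\pi_{r^w}(y_0)\le\pi_{r^w}(y)\pi_{r'}(y_0)$. Summing over $y\in A$ and $y_0\in U_w$ gives
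$$\pi_{r'}(A)\,(1-M_r(w))\le M_r(w)\,(1-\pi_{r'}(A)),$$
which is the claim.

For (b), let $w'>w$ and apply (a) with $r'=r^{w'}$ and $A=\mathcal Y\setminus U_{w'}$.

For (c), monotonicity is clear. For the scaling, keep $w$ with probability $1/c$ and otherwise replace it by $\infty$, where $M_x(\infty)=0$. For (d), do the same with probability $\min\{1,ve^w\}$. ∎

### H.7 Proof of Lemma B.5

Let $H$ be the binary entropy, and let
$$F(z)=\beta\log(1+e^{z/\beta})=\max_b\{bz+\beta H(b)\}.$$
Then $k_z(b)=F(z)-bz-\beta H(b)$. The function $F$ is positive and convex, with $F'(z)=\sigma(z/\beta)$.

For (a), these identities give $k_z(b)+k_{z'}(b)\ge F(z)-2F((z+z')/2)$. Put $t=\min\{z,0\}$, so that $(z+z')/2\le t-2\beta$. Then
$$F((z+z')/2)\le\beta e^{-2}e^{t/\beta},\qquad F(z)\ge\beta(\log2)\,e^{t/\beta}.$$
Since $2e^{-2}/\log2<1/2$, the sum is at least $F(z)/2$. Finally, $F(z)\ge F(z)-F(z-1)\ge F'(z-1)$.

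For (b),
$$k_z(b)=b+F(z)-[\,b(z+1)+\beta H(b)\,]\ge b+F(z)-F(z+1)\ge b-F'(z+1).\qquad∎$$
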